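# A structure preserving algorithm of nearly optimal complexity for computing the optical absorption spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many matrix–vector products are needed, in the worst case and in exact arithmetic, to compute the optical absorption spectrum of a definite Bethe–Salpeter Hamiltonian without the Tamm–Dancoff approximation. Let the resonant and coupling blocks have norms at most $L$ and $b$. Let the frequencies be at most $W$ and the Lorentzian broadening be $\sigma$, where $\sigma\ll W$ and $W+b\ll L$. Let $\ell$ be a logarithmic measure of the accuracy, larger than an absolute constant. We present a structure preserving algorithm that uses $O(\sqrt{L(b+W\ell)}\,\ell/\sigma)$ products when $b+W\ell\lesssim L$. In contrast, already for $b=W$, every Lanczos algorithm applied to the Hamiltonian needs order $L\ell/\sigma$ products, however its continued fraction is terminated. Every algorithm, even a randomized one, needs order $\sqrt{L(W+b)}\,\ell/\sigma$ products, and ours attains this bound on windows of width $O((W+b)/\ell)$. On the whole window $[0,W]$, for $b=W$ and $\log(L/\sigma)\ll\ell\ll L/W$, its cost $\sqrt{LW}\,\ell^{3/2}/\sigma$ is optimal among deterministic algorithms up to a factor $O(\sqrt{\log(L/W)})$.

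## 1 Introduction

The optical absorption spectrum of a molecule or a solid is governed by its electron–hole excitations. The discretized Bethe–Salpeter equation (BSE) describes these excitations by the Bethe–Salpeter Hamiltonian (BSH) matrix

$$H=C_n\Omega,\qquad C_n=\begin{bmatrix}I_n&0\\0&-I_n\end{bmatrix},\qquad \Omega=\begin{bmatrix}A&B\\ \overline B&\overline A\end{bmatrix},$$

where $A^{\mathsf H}=A$ and $B^{\mathsf T}=B$. We always assume that $H$ is *definite*, that is, $\Omega\succ0$. The *Tamm–Dancoff approximation* (TDA) replaces $B$ by zero.

For large $n$ the spectrum is usually computed by a Lanczos algorithm [1, 2, 3, 4], because one Krylov subspace serves all frequencies. The algorithm of Shao et al. [1] is also *structure preserving*: it returns real excitation energies in positive and negative pairs, with nonnegative oscillator strengths.

The weakness of these algorithms is that they slow down as the spectral range grows [2, 3]. This range is set by the energy cutoff, which can far exceed both the frequencies of interest and $\|B\|$. Under TDA, these frequencies lie near an end of the spectrum of $A$, and the number of steps grows only like $\sqrt{\|A\|}$. For full BSE they lie in the middle of the spectrum of $H$, where polynomials have no such advantage. We ask whether this loss is caused by the problem or by the algorithm.

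We call a problem *admissible* if $\|A\|\le L$ and $\|B\|\le b$. Its dimension is arbitrary. An algorithm receives the optical transition vector $d$, and has access to $A$ and $B$ only through matrix–vector products. It must approximate the spectrum $\epsilon_\sigma$, with Lorentzian broadening $\sigma$, so that

$$|\tilde\epsilon_\sigma(\omega)-\epsilon_\sigma(\omega)|\le\delta\,\|d\|^2/W,\qquad(W-2w\le\omega\le W).\tag{1}$$

Throughout the paper we assume

$$0<\sigma\le w\le W/2,\qquad 8\sigma\le W,\qquad 8(W+b)\le L,\qquad 0<\delta\le1,$$

and we set

$$\ell=\log\frac{W+b}{\sigma\delta},\qquad \Gamma=W+b+w\ell .$$

Our results are as follows.

- If $\Gamma\le L$, a structure preserving algorithm achieves (1) with $O(\sqrt{L\Gamma}\,\ell/\sigma)$ products with $A$ and $O(\Gamma\ell/\sigma)$ products with $B$ (Theorem 2).
- If $b>0$ and the accuracy is sufficiently high, the cost of every method based on the Krylov subspaces of $H$ generated by the transition vectors grows linearly in $L$ (Theorem 3).
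- If $\ell\ge10$, every algorithm needs order $\sqrt{L(W+b)}\,\ell/\sigma$ products (Theorem 4). Hence ours is optimal up to a constant if $w\ell\le W+b$, and up to $O(\sqrt\ell)$ whenever $\Gamma\le L$.
- For $b=W$, the window $[0,W]$, and $\log(L/\sigma)\ll\ell\ll L/W$, deterministic algorithms cannot avoid this factor $\sqrt\ell$, except for a factor $O(\sqrt{\log(L/W)})$ (Theorem 5).

In the setting of the last item, the worst case costs compare as follows.

| Problem | Method | Products |
|---|---|---|
| TDA | Lanczos algorithm (optimal) | $\asymp\sqrt{LW}\,\ell/\sigma$ |
| Full BSE | any Lanczos algorithm for $H$ | $\gtrsim L\ell/\sigma$ |
| Full BSE | Algorithm 1 | $\lesssim\sqrt{LW}\,\ell^{3/2}/\sigma$ |
| Full BSE | any deterministic algorithm | $\gtrsim\sqrt{LW}\,\ell^{3/2}\big/\big(\sigma\sqrt{\log(L/W)}\big)$ |

Our basic idea is to use a complex shift large enough for the TDA matrix to be a good preconditioner. Each shifted system is solved only to a fixed tolerance, starting from an extrapolation of the earlier solutions. The main difficulty is to keep this recurrence stable while the extrapolation is accurate on the entire window.

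Shifted solves have been used for absorption spectra in rational Krylov model reduction [5] and in analytic continuation [6]. Inner–outer methods for Hermitian matrix functions are studied in [7, 8], and the square root effect for Hermitian matrices also appears in quantum simulation [12]. We are not aware of an earlier bound for full BSE that is sublinear in $L$, or of a lower bound specific to this problem. Our lower bounds use the resisting oracle of Nemirovsky and Yudin [13] and the block Krylov simulation of Chewi et al. [14], refined in [15]. Theorem 5 requires in addition an argument for two noncommuting matrices.

The paper is organized as follows. Section 2 collects two basic estimates, and Section 3 treats TDA. Section 4 develops the new algorithm. The lower bounds are proved in Section 5. Norms are Euclidean or spectral, arithmetic is exact, and $c$, $C$ denote positive absolute constants.

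## 2 Preliminaries

### 2.1 Properties of definite Bethe–Salpeter Hamiltonian matrices

Write $\Omega_z=\Omega-zC_n$. Although $H$ is not normal, its resolvent has a bound that does not involve $L$.

**Lemma 1.** *If $\eta=\operatorname{Im}z>0$, then $\|\Omega_z^{-1}\|\le2(\eta+b)/\eta^2$.*

*Proof.* Let $\|x\|=1$, $f=\Omega_zx$, $\rho=\|f\|/\eta$, and $e=x^{\mathsf H}\Omega x$. The imaginary part of $\bar z\,x^{\mathsf H}f$ is $-\eta e$, so $e\le|z|\rho$. Moreover $z=(C_nx)^{\mathsf H}\Omega x-x^{\mathsf H}C_nf$ and $C_n\Omega C_n\preceq\Omega+2bI$. The Cauchy–Schwarz inequality for $\Omega$ gives $|z|\le\sqrt{e(e+2b)}+\rho|z|$. Hence

$$1-\rho\le\sqrt{\rho(\rho+2b/\eta)}.$$

If $\rho<1$, squaring yields $2\rho(1+b/\eta)\ge1$. This inequality is trivial if $\rho\ge1$. □

### 2.2 Optical absorption spectra

Let $d_l=[d;\overline d]$ and $d_r=[d;-\overline d]$. The spectral decomposition of $H$ [1, Section 2] gives

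$$\chi(z):=d_r^{\mathsf H}\Omega_z^{-1}d_r=\sum_{j=1}^n\tau_j^2\Big(\frac1{\lambda_j-z}+\frac1{\lambda_j+z}\Big),\qquad\lambda_j>0,\quad\tau_j^2\ge0.\tag{2}$$

The spectrum with Lorentzian broadening is $\epsilon_\sigma(\omega)=\pi^{-1}\operatorname{Im}\chi(\omega+\mathrm i\sigma)$. For real data, with $M=A+B$ and $K=A-B$, block elimination gives

$$\chi(z)=2d^{\mathsf T}M(KM-z^2I)^{-1}d.\tag{3}$$

Let $U$ have orthonormal columns, and put $V=\operatorname{diag}\{U,\overline U\}$. The projected data

$$\hat A=U^{\mathsf H}AU,\qquad\hat B=U^{\mathsf H}B\overline U,\qquad\hat d=U^{\mathsf H}d\tag{4}$$

form an admissible problem with $\hat\Omega_z=V^{\mathsf H}\Omega_zV$. Its response function $\hat\chi$ again has the form (2), so the projection is structure preserving.

**Lemma 2.** *Let $\eta=\operatorname{Im}z>0$. If some $x\in\operatorname{range}V$ satisfies $\|d_r-\Omega_zx\|\le\rho\|d_r\|$, then*

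$$|\chi(z)-\hat\chi(z)|\le8(\eta+b)\eta^{-2}\rho\,\|d\|^2 .$$

*Proof.* The matrix $R=\Omega_z^{-1}-V\hat\Omega_z^{-1}V^{\mathsf H}$ satisfies $R\Omega_zV=0$. Therefore $\chi-\hat\chi=d_r^{\mathsf H}R(d_r-\Omega_zx)$. Apply Lemma 1 to both terms of $R$. □

## 3 Tamm–Dancoff approximation

The following classical estimate is the source of the square root.

**Lemma 3.** *Let $0\preceq A\preceq LI$, let $a\notin\mathbb R$ with $|a|\le4L$, and put $y=|\operatorname{Im}a|/(2\sqrt{L|a|})$. There is a polynomial $P$ of degree less than $k$, independent of $A$, such that $\|I-(A-aI)P(A)\|\le1/\sinh(ky)$.*

*Proof.* Write $a=L\sin^2\theta$, and define $P$ by $1-(x-a)P(x)=T_k(1-2x/L)/\cos2k\theta$, where $T_k$ is the Chebyshev polynomial. We have $|\cos2k\theta|\ge\sinh(2k|\operatorname{Im}\theta|)$ and $\sinh|\operatorname{Im}\theta|\ge|\operatorname{Im}\sqrt{a/L}|\ge y$. Since $y\le1$, it follows that $|\operatorname{Im}\theta|\ge y/2$. □

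When $B=0$, the Lanczos algorithm for $A$ is the projection (4) onto $\operatorname{span}\{d,\dots,A^{k-1}d\}$. By Lemma 2, and Lemma 3 with $a=\pm(\omega+\mathrm i\sigma)$, it achieves (1) in $O(\sqrt{LW}\,\ell/\sigma)$ steps. Theorem 4 with $b=0$ shows that this is optimal for $\ell\ge10$.

## 4 Absorption spectrum for full BSE

We look for a procedure with the following features.

1. It cannot break down, and one run serves the whole window.
2. Its inner systems are solved to a tolerance independent of $\delta$.
3. The computed spectrum has the structure (2).

### 4.1 Frequency map and predictor

Let $\omega_0=W-w$ be the center of the window. Fix an integer $p\ge8$ and a number $s$ with

$$s\ge\max\{W,\,10b,\,5pw\},\qquad s/\sigma\le4^p.\tag{5}$$

The polynomial

$$\Pi(v)=4^{-p}\Big[\binom{2p}{p}+2\sum_{j=1}^p\binom{2p}{p+j}v^j\Big]$$

has nonnegative coefficients with sum one. On the unit circle $\operatorname{Re}\Pi(v)=|(1+v)/2|^{2p}$. Hence, in the closed unit disk,

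$$|\Pi|\le1,\qquad|\Pi'|\le p,\qquad\operatorname{Re}\Pi(v)\ge|(1+v)/2|^{2p},$$

where the last inequality follows by subharmonicity. For $|\zeta|<1$ define

$$\xi=\frac{1+\zeta}{1-\zeta},\qquad v=\frac{p-\xi}{p+\xi},\qquad\varrho=\frac{1+v}2=\frac p{p+\xi},\qquad h=\frac1{\xi+\Pi(v)},\qquad r=h\varrho^p .$$

The *frequency map* and the *predictor error* are

$$z(\zeta)=\omega_0+\frac{\mathrm i\sigma}2+\mathrm is\,h(\zeta)=\sum_jz_j\zeta^j,\qquad q(\zeta)=\Big(\frac{r(\zeta)}{r(0)}\Big)^4=\sum_jq_j\zeta^j.\tag{6}$$

The next lemma shows that $q$ is small wherever $z(\zeta)$ approaches the real axis, and that the window is reached well inside the disk.

**Lemma 4.** *(a) We have $1/2\le h(0)\le1$ and $r(0)\ge1/(2e)$. In the unit disk, $|h|\le2$ and $\operatorname{Im}z\ge\sigma/2+s|r|^2$.*

*(b) If $|\omega-\omega_0|\le w$, there is a point $\zeta$ with $z(\zeta)=\omega+\mathrm i\sigma$, $|\zeta|\le1-\sigma/(4s)$, and $|r(\zeta)|\le4^{-p}$.*

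*Proof.* (a) At $\zeta=0$ we have $\xi=1$, $0\le\Pi\le1$, and $\varrho^p\ge1/e$. In the disk,

$$\operatorname{Re}h=|h|^2\operatorname{Re}(\xi+\Pi)\ge|r|^2.$$

If $|\xi|\ge2$, then $|h|\le1$. Otherwise put $a=\operatorname{Re}\xi$. Then $|\varrho|^{-2p}\le\exp(2a+4/p)\le2e^{2a}$, so $\operatorname{Re}(\xi+\Pi)\ge a+e^{-2a}/2\ge1/2$.

(b) We must solve $\xi+\Pi(v)=\xi_*$, where $\xi_*=\mathrm is/(\omega-\omega_0+\mathrm i\sigma/2)$. By (5),

$$|\xi_*|\ge4p+1,\qquad\operatorname{Re}\xi_*=|\xi_*|^2\sigma/(2s)\ge4\cdot4^{-p}.$$

Consider the compact convex set on which $|\xi-\xi_*|\le1$ and $\frac12\operatorname{Re}\xi_*\le\operatorname{Re}\xi\le\operatorname{Re}\xi_*$. There $|p+\xi|\ge4p$, so $|\varrho|\le1/4$ and

$$1-|v|\le1-|v|^2=\frac{4p\operatorname{Re}\xi}{|p+\xi|^2}\le\frac{\operatorname{Re}\xi}{4p}.$$

The point $v'=v/|v|$ satisfies $|1+v'|\le2|1+v|\le1$. Therefore

$$0\le\operatorname{Re}\Pi(v)\le\operatorname{Re}\Pi(v')+p(1-|v|)\le4^{-p}+\tfrac14\operatorname{Re}\xi\le\tfrac12\operatorname{Re}\xi_*.$$

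Thus $\xi\mapsto\xi_*-\Pi(v)$ maps the set into itself. Its derivative is at most $1/8$ in modulus, so it has a fixed point. At that point $|h|\le1$, $|r|\le4^{-p}$, and

$$1-|\zeta|^2=\frac{4\operatorname{Re}\xi}{|1+\xi|^2}\ge\frac{2\operatorname{Re}\xi_*}{(|\xi_*|+2)^2}\ge\frac\sigma{2s}.\qquad\square$$

### 4.2 The recurrence

Let $P$ be any matrix satisfying

$$\|I-\Omega_{z_0}P\|\le10^{-5}.\tag{7}$$

Starting from $y_0=Pd_r$, we compute

$$\hat y_t=-\sum_{j=1}^tq_jy_{t-j},\qquad y_t=\hat y_t+P\Big(C_n\sum_{j=1}^tz_jy_{t-j}-\Omega_{z_0}\hat y_t\Big).\tag{8}$$

Each step applies one inexact correction to the prediction $\hat y_t$.

**Theorem 1.** *Assume (5) and (7), and let $m=\lceil28ps/\sigma\rceil$. For every $z=\omega+\mathrm i\sigma$ with $|\omega-\omega_0|\le w$, the vector $x=\sum_{t<m}y_t\zeta^t$, with $\zeta$ from Lemma 4(b), satisfies*

$$\|d_r-\Omega_zx\|\le4^{-p}\|d_r\|.$$

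*Proof.* Since $q_0=1$, the recurrence (8) says that the power series $y(\zeta)=\sum_ty_t\zeta^t$ solves

$$\big[P\Omega_{z(\zeta)}+q(\zeta)(I-P\Omega_{z_0})\big]y(\zeta)=Pd_r.$$

Put $D=(\Omega_{z_0}P)^{-1}-I$, so that $\|D\|\le1.1\cdot10^{-5}$. Multiplication by $P^{-1}$ gives

$$(I+E(\zeta))\,\Omega_{z(\zeta)}\,y(\zeta)=d_r,\qquad E=qD\,\Omega_{z_0}\Omega_z^{-1}.$$

Write $\eta=\operatorname{Im}z(\zeta)$. By Lemma 4(a), $|z-z_0|\le3s$ and $\eta+b\le3s$. Lemma 1 yields

$$\|\Omega_{z_0}\Omega_z^{-1}\|=\|I+(z-z_0)C_n\Omega_z^{-1}\|\le27s^2/\eta^2.$$

As $|q|\le874|r|^4$, we conclude that

$$\|E(\zeta)\|\le0.3\,|r|^4s^2/\eta^2\le0.3\tag{9}$$

in the whole disk. Thus $y$ is analytic there. Since $\eta\ge\sigma/2$, Cauchy's estimate gives $\|\Omega_{z_0}y_t\|\le216(s/\sigma)^2\|d_r\|$ for all $t$.

Now take $\zeta$ from Lemma 4(b). By (9) and (5), $\|E(\zeta)\|\le4^{-2p}$. The residual of $y(\zeta)$ is $E(I+E)^{-1}d_r$, whose norm is at most $\frac12\,4^{-p}\|d_r\|$.

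Lemma 1 also gives $\|\Omega_z\Omega_{z_0}^{-1}\|\le16$. Dropping the terms with $t\ge m$ therefore changes the relative residual by at most

$$16\cdot216\,(s/\sigma)^2\,\frac{|\zeta|^m}{1-|\zeta|}\le13824\cdot4^{3p}e^{-7p}\le13824\cdot4^{-2p}\le\tfrac12\,4^{-p}.\qquad\square$$

It remains to construct $P$. We have $\operatorname{Im}z_0\ge s/2$ and $|z_0|\le3s$. Apply Lemma 3 with $L+s$ in place of $L$ and with $k=\lceil17\sqrt{1+L/s}\,\rceil$. This gives a block diagonal matrix $P_0$, whose blocks are polynomials in $A$ and $\overline A$, such that

$$\big\|I-\operatorname{diag}\{A-z_0I,\ \overline A+z_0I\}\,P_0\big\|\le1/4.$$

Then $\|P_0\|\le5/(2s)$, and $s\ge10b$ implies $\|I-\Omega_{z_0}P_0\|\le1/2$. Consequently

$$P=P_0\sum_{j=0}^{16}(I-\Omega_{z_0}P_0)^j\tag{10}$$

satisfies (7). Applying $P$ takes $O(\sqrt{1+L/s})$ products with $A$ and $O(1)$ products with $B$.

### 4.3 Estimation of the absorption spectrum

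Algorithm 1 combines the recurrence with the projection (4).

---

**Algorithm 1** Estimating the absorption spectrum for full BSE.

**Input:** Routines for products with $A$ and $B$; the vector $d$; the numbers $L,b,W,w,\sigma,\delta$.

**Output:** An approximate spectrum of the form (2).

1. Set $p=8+\lceil2\ell\rceil$, $s=\max\{W,10b,5pw\}$, and $m=\lceil28ps/\sigma\rceil$.
2. Compute $y_0,\dots,y_{m-1}$ by (8), using (6) and (10).
3. Let $U$ be an orthonormal basis of the span of the upper halves and the conjugated lower halves of these vectors.
4. Form (4), and return the absorption spectrum of the projected problem.

---

**Theorem 2.** *Suppose that $\Gamma\le L$. For every admissible problem, Algorithm 1 achieves (1) using*

$$O\big(\sqrt{L\Gamma}\,\ell/\sigma\big)\ \text{products with }A,\qquad O(\Gamma\ell/\sigma)\ \text{products with }B.$$

*The computed energies are real and paired, and the oscillator strengths are nonnegative.*

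*Proof.* We have $s/\sigma\le5pe^\ell\le4^p$, so (5) holds. The range of $V$ contains every $y_t$. By Theorem 1 and Lemma 2, the error is at most

$$\frac8\pi\,\frac{\sigma+b}{\sigma^2}\,4^{-p}\|d\|^2\le\frac8\pi\,\delta^2e^{2\ell}4^{-p}\,\frac{\|d\|^2}W\le\frac{\delta\|d\|^2}W.$$

Finally, $p=O(\ell)$ and $s\asymp\Gamma$. Forming (4) takes at most $2m$ further products with each block. □

The history of the vectors is needed only for the projection. The functions in (6) are rational of degree $O(p)$, so the sums in (8) can be updated with $O(\ell)$ stored vectors. By Lemma 1, the estimate $\chi(z)\approx\sum_{t<m}(d_r^{\mathsf H}y_t)\zeta^t$ also achieves (1), although it need not have the form (2).

Gaussian broadening can be treated as well. Let $g_\sigma$ be the Gaussian density with standard deviation $\sigma$, and suppose that $\eta=\sigma\sqrt\ell\le w$. By the residue theorem, the error of the broadened spectrum is

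$$\frac1\pi\operatorname{Im}\int_{\mathbb R}g_\sigma(\omega-t-\mathrm i\eta)\,(\chi-\hat\chi)(t+\mathrm i\eta)\,\mathrm dt,$$

and $|g_\sigma(x-\mathrm i\eta)|=e^{\ell/2}g_\sigma(x)$. Run the algorithm with the same $\omega_0$ and $p$, and with $(\eta,4w)$ in place of $(\sigma,w)$. The proof of Theorem 1 applies unchanged. Use Lemma 2 with $\rho=4^{-p}$ for $|t-\omega|\le3\eta$, and with $\rho=1$ elsewhere. The error is then at most

$$\frac8\pi\,\frac{\eta+b}{\eta^2}\,e^{\ell/2}\big(4^{-p}+e^{-9\ell/2}\big)\|d\|^2\le\frac{\delta\|d\|^2}W.$$

The cost is smaller than in Theorem 2 by a factor of order $\sqrt\ell$.

### 4.4 Connection with other procedures

If $P=\Omega_{z_0}^{-1}$, the predictor cancels, and the vectors $y_t$ span a shift-and-invert Krylov subspace, as in [5, 7]. The use of the generating function $z(\zeta)$ is borrowed from convolution quadrature [11]. Extrapolated initial guesses are familiar from the chronological inversion method [10]. Inner solves of modest accuracy are known to suffice in the residual Arnoldi method for a single target eigenvalue [9]. What (6) adds is the inequality (9), which guarantees stability and accuracy on a whole window with a fixed inner tolerance.

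## 5 Lower bounds

All hard problems in this section are real, and $\|d\|=1$.

### 5.1 Polynomial approximation

**Lemma 5.** *Let $F$ be a rational function with simple poles at $a$ and $\bar a$, and with residue $\rho$ at $a$. Suppose that it has at most two other finite poles, counted with multiplicity, both in $\operatorname{Re}x<0$, and a pole of order at most $N$ at infinity. If $|a|\le\Lambda/2$ and $0<\arg a\le\vartheta\le\pi/8$, then*

$$\max_{[0,\Lambda]}|F|\ge\frac{|\rho|}{120|a|\vartheta}\exp\big(-5N\vartheta\sqrt{|a|/\Lambda}\big).$$

*Proof.* The function $t=\sqrt{x/(\Lambda-x)}$ maps the complement of $[0,\Lambda]$ onto the upper half plane, and sends $\infty$ to $\mathrm i$. The image $t_a$ of $a$ satisfies $|t_a|^2\le2|a|/\Lambda$ and $\arg t_a\le\vartheta$. The left half plane is mapped into the sector $\pi/4<\arg t<3\pi/4$.

Remove every pole $t'$ of $F$ by a Blaschke factor $(t-t')/(t-\bar t')$, and apply the maximum principle at $t_a$. Since $|x'(t_a)|\le2|a|/|t_a|$, the product of $F$ with the factor for $a$ has modulus at least $|\rho|/(4|a|\vartheta)$ at $t_a$. The other factors are bounded below at $t_a$ as follows:

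- by $\cos(\pi/8)$ for the pole $\bar a$;
- by $\sin(\pi/16)$ for each pole in the left half plane;
- by $(1-y)/(1+y)\ge e^{-3y}$ for each pole at infinity, where $y=\operatorname{Im}t_a\le\vartheta\sqrt{2|a|/\Lambda}\le0.4$.

Multiplying these bounds proves the claim. □

We also use the dual form of Chebyshev's alternation theorem. Let $f$ and $\varpi>0$ be continuous on a compact interval, and let $E=\min_{\deg P\le N}\max|f-P|/\varpi$. Then there are finitely many nodes $x_i$ and real weights $m_i$ with

$$\sum_im_ix_i^j=0\quad(0\le j\le N),\qquad\sum_i|m_i|\varpi(x_i)=1,\qquad\sum_im_if(x_i)=E.\tag{11}$$

### 5.2 Lanczos algorithms

Suppose that the output of a method is a function of the vectors

$$H^jd_l,\quad H^jd_r,\qquad(0\le j\le k).\tag{12}$$

With $k$ proportional to the number of steps, this covers the algorithms of [1, 2, 3], including the variant with paired starting vectors. It also covers generalized averaged Gauss quadrature, any other terminator, and explicit Runge–Kutta time propagation.

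**Theorem 3.** *Let $b>0$ and $b'=\min\{b,W\}$. For every $k$ there are two admissible problems with the same vectors (12) whose values $\epsilon_\sigma(W)$ differ by at least $c\,\sigma^{-1}(b'/W)^4e^{-30k\sigma/L}$. Hence a method of this type that achieves (1) needs*

$$k\ge\frac L{30\sigma}\Big(\log\frac W{\sigma\delta}-4\log\frac W{b'}-C\Big).$$

*Proof.* Let $z=W+\mathrm i\sigma$ and $f(x)=\frac2\pi\operatorname{Im}(x-z^2)^{-1}$. Take (11) on $[W^2/4,(W^2+L^2)/4]$, with $N=k$ and $\varpi=x^2$. Apply Lemma 5 to $(f-P)/x^2$ in the variable $x-W^2/4$. Here $\Lambda=L^2/4$, $|a|\le W^2$, $\vartheta=3\sigma/W$, and $|\rho|=1/(\pi|z|^4)$. We obtain

$$E\ge cW^{-5}\sigma^{-1}e^{-30k\sigma/L}.$$

Put $\lambda_i=\sqrt{x_i}$, $h_i=b'/(8\lambda_i)\le1/4$, and $u_{il}=1+lh_i$ for $l=0,\dots,4$. Let $c_{il}$ be $u_{il}^2$ times the coefficient of $u^3$ in the $l$th Lagrange polynomial for these five points. For integers $|a|\le2$, interpolation of $u^{a+2}$ shows that $\sum_lc_{il}u_{il}^a$ is one if $a=1$ and zero otherwise. Moreover $\sum_l|c_{il}|\le Ch_i^{-4}$.

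Let $\nu$ be the signed measure with mass $m_ic_{il}/\lambda_i$ at the point $(\lambda_i,u_{il})$. Its total variation is at most $C/(Wb'^4)$, and

$$\int\lambda u\,f(\lambda^2)\,\mathrm d\nu=E,\qquad\int\lambda^ju^a\,\mathrm d\nu=0\tag{13}$$

whenever $|a|\le2$, $0\le j\le2k$, and $j\equiv a\pmod2$.

Take $M=\operatorname{diag}\{\lambda_iu_{il}\}$ and $K=\operatorname{diag}\{\lambda_i/u_{il}\}$. Then $\|A\|\le L$ and $\|B\|\le b'/2$. Define two unit vectors $d$ whose squared entries are the normalized positive and negative parts of $\nu$. By (3) and (13), the two spectra differ by the stated amount.

We have $H[x;x]=[Mx;-Mx]$ and $H[x;-x]=[Kx;Kx]$. The inner products between the halves of the vectors (12) are therefore, up to sign, moments of the form in (13). They agree for the two problems. An orthogonal change of basis in the second problem makes the vectors themselves agree. □

### 5.3 Arbitrary algorithms

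The next lemma adapts the simulation argument of [14, 15] to a prescribed starting vector.

**Lemma 6.** *Let $\nu_0,\nu_1$ be probability measures on $\{x_1,\dots,x_J\}$ with the same moments up to order $4N$. Fix a unit vector $d\in\mathbb R^{Jn_0}$. Let $K$ be uniformly distributed among the symmetric matrices that have every $x_i$ as an eigenvalue of multiplicity $n_0$, and spectral measure $\nu_\theta$ with respect to $d$. For algorithms making $N$ real products with $K$, the total variation distance between the outputs for $\theta=0$ and $\theta=1$ tends to zero, uniformly, as $n_0\to\infty$.*

*Proof.* We strengthen the oracle. Let $\mathcal R_0=\operatorname{span}\{d\}$. In round $t$ the algorithm chooses a unit vector $u_t\perp\mathcal R_{t-1}$, and is told $K$ on $\mathcal R_{t-1}+\operatorname{span}\{u_t\}$. Let $\mathcal R_t$ be the sum of this space and its image.

Given the first $t$ answers, the law of $K$ is invariant under the orthogonal maps that fix $\mathcal R_t$ pointwise. This follows by induction. The new answer is equivariant under the group fixing $\mathcal R_{t-1}$ and $u_t$, and conditioning on it preserves invariance under its stabilizer.

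Let $g_0=d$, and let $g_1,\dots,g_N$ be independent standard Gaussian vectors. We simulate the algorithm from the data $\{K^jg_a:0\le j,a\le N\}$, running it on $O_tKO_t^{\mathsf T}$ with $O_0=I$. In round $t$, let $Z$ be the reflection that takes the normalized projection of $O_{t-1}g_t$ onto $\mathcal R_{t-1}^\perp$ to $u_t$, and set $O_t=ZO_{t-1}$. The reflection fixes $\mathcal R_{t-1}$. Given the earlier answers, it is independent of the current matrix, because $O_{t-1}g_t$ is a fresh Gaussian vector. By the invariance just proved, the simulated answers have the correct law. They involve only vectors $K^jg_a$ with $j,a\le t$.

The law of the data is invariant under orthogonal maps fixing $d$, so it suffices to compare Gram matrices. Their blocks, for $j\le2N$, are

$$\sum_i\nu_{\theta,i}x_i^j,\qquad\sum_i\sqrt{\nu_{\theta,i}}\,x_i^j\gamma_i,\qquad\sum_ix_i^j(\gamma_i\gamma_i^{\mathsf T}+\mathcal W_i).$$

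Here the $\gamma_i\in\mathbb R^N$ are standard Gaussian, the $\mathcal W_i$ are Wishart with $n_0-1$ degrees of freedom, and all are independent. The density of $(\mathcal W_i-n_0I)/\sqrt{n_0}$ converges to a Gaussian density. Thus deleting the terms $\gamma_i\gamma_i^{\mathsf T}$ changes the joint law by $o(1)$ in total variation. After this deletion the law does not depend on $\theta$, since the covariances of the middle blocks are moments of order at most $4N$. □

**Theorem 4.** *Consider any randomized algorithm that, for every admissible problem, computes $\epsilon_\sigma(W)$ within $\delta\|d\|^2/W$ with probability at least $2/3$. In the worst case it needs at least*

$$\frac{\ell-9}{160}\cdot\frac{\sqrt{L(W+b)}}\sigma$$

*products with $A$, even if $B=bI$ is known.*

*Proof.* Take $A=K+bI$, $B=bI$, and $z=W+\mathrm i\sigma$. By (3), $\epsilon_\sigma(W)=d^{\mathsf T}f(K)d$, where

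$$f(x)=\frac1\pi\operatorname{Im}\frac{2(x+2b)}{x(x+2b)-z^2}.$$

Let $R=\sqrt{b^2+z^2}$. The poles of $f$ are $a=R-b=z^2/(R+b)$, the point $-R-b$, and their conjugates. Since $|R|\ge|z|$ and $0<\arg R\le\arg z$, we have $\operatorname{Re}R\ge W$. It follows that $|a|\le2W^2/(W+b)$ and $0<\arg a\le2\sigma/W$. The residue at $a$ has modulus $|1+b/R|/(2\pi)\ge1/(2\pi)$.

Suppose that the algorithm makes $Q$ complex products, hence $2Q$ real ones. Take (11) on $[0,L/2]$, with $\varpi=1$ and $N=8Q$. Lemma 5 gives

$$E\ge\frac{W+b}{960\pi W\sigma}\exp\Big(-\frac{160\,Q\sigma}{\sqrt{L(W+b)}}\Big).$$

The normalized positive and negative parts of the weights are probability measures with the same moments up to order $8Q$. Their integrals of $f$ differ by $2E$.

Suppose that $E>\delta/W$. Shift all nodes slightly to the right, so that $K\succ0$. The moments still agree, and the algorithm distinguishes the two cases of Lemma 6 with probability at least $2/3$. This is impossible for large $n_0$. Hence $E\le\delta/W$, and the claim follows from $960\pi<e^9$. □

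### 5.4 The price of going beyond the Tamm–Dancoff approximation

Theorems 2 and 4 differ by a factor $\sqrt\ell$ on wide windows. We now show that this factor is essentially necessary at high accuracy.

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $b=W$, $w=W/2$, and*

$$C_0\log(L/\sigma)\le\ell\le c_0L/W.$$

*Every deterministic algorithm that achieves (1) for all admissible problems needs, in the worst case, at least*

$$c\,\frac{\sqrt{LW}\,\ell^{3/2}}{\sigma\sqrt{\log(L/W)}}$$

*products with $A$ and $B$ altogether.*

We scale so that $W=1$. The hypothesis makes $L$ large. We write $\mathcal P$ for quantities bounded by a fixed power of $L/\sigma$, so $\mathcal P\le e^{\ell/1000}$ once $C_0$ is large.

The idea is to construct a contraction that is triangular on the space explored by the algorithm, with diagonal close to one. It nearly annihilates many vectors that this space must approximately contain. Its determinant then bounds the dimension of the space from below. The operators are the free semicircular elements of [17], and the use of shift invariant spaces goes back to rank arguments for noncommutative computation [16].

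**A problem on a tree.** Let $\mathcal F$ be the space of square summable functions on finite words in the letters $1,2$. Let $e_\emptyset$ be the indicator of the empty word. Define $(S_iX)(\mathsf v)=X(i\mathsf v)$. Then $S_iS_j^*=\delta_{ij}I$ and $S_ie_\emptyset=0$. With $\beta=L/8$ and $\alpha=2\beta+4$, set

$$A_0=\alpha I-\beta(S_1+S_1^*),\qquad B_0=-\tfrac12(S_2+S_2^*).$$

The corresponding operator $\Omega$ is at least $3I$, so $\|\Omega_z^{-1}\|\le1$ for $|z|\le2$. Put

$$[X(z);Y(z)]=\Omega_z^{-1}[e_\emptyset;0],\qquad G(z)=e_\emptyset^{\mathsf T}X(z).$$

Then $|G|\le1$ and $|G'|\le1$ for $|z|\le2$. The right-hand side $[0;e_\emptyset]$ gives the solution $[Y(-z);X(-z)]$. By parity in the number of letters $2$, we have $e_\emptyset^{\mathsf T}Y=0$.

The words ending in $i\mathsf v$ form a copy of the whole tree. On this copy the solution is driven by a source at the root. The source is $\beta[X(\mathsf v);Y(\mathsf v)]$ if $i=1$, and $\frac12[Y(\mathsf v);X(\mathsf v)]$ if $i=2$. With $\gamma_\pm=\beta G(\pm z)$, it follows that

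$$S_1X=\gamma_+X,\qquad S_1Y=\gamma_-Y,\qquad S_2X=\frac{\gamma_+}{2\beta}Y,\qquad S_2Y=\frac{\gamma_-}{2\beta}X.\tag{14}$$

The equation at the empty word now reads

$$\alpha\mp z=\beta/\gamma_\pm+\beta\gamma_\pm+\gamma_\mp/(4\beta).$$

Put $r=(1+1/(4\beta^2))^{1/2}\le1+8/L^2$ and $J(v)=\alpha-\beta r(v+1/v)$. The two equations become

$$J(r\gamma_\pm)=\pm y,\qquad y=z+(\gamma_--\gamma_+)/(4\beta).$$

The function $J$ maps the unit disk conformally onto the complement of $[E_0,E_1]=[\alpha-2\beta r,\alpha+2\beta r]$. Here $3.9\le E_0\le4$ and $L/2\le E_1\le L$. Let $\varphi$ be the inverse map.

For $z\in[1/4,3/4]$, the numbers $\gamma_\pm$ are positive eigenvalues of the contraction $S_1$. Hence $|y|\le1$. Since $J>1$ on $[1,r]$, we conclude that

$$r\gamma_\pm=\varphi(\pm y),\qquad y\in[-1,1].\tag{15}$$

**Lemma 7.** *There is a norm convergent power series $F$ in $S_1,S_2$, with constant term $F_0$, such that*

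$$\|F\|\le1,\qquad|F_0|\ge\exp\big(-C\sqrt{\ell\log L/L}\big),\qquad\|FX(\lambda)\|\le3e^{-\ell}\|X(\lambda)\|$$

*for all $\lambda\in[1/4,3/4]$.*

*Proof.* Let $k=\lceil20\log L\rceil$, $l=\lceil\ell/k\rceil+3$, and $s=256l$. Then $2^{-k}\le L^{-13}$ and $l\le5\ell/k$. The ratio $s/L$ is small when $c_0$ is small. Let $\mathcal G$ be the Riemann sphere with the slits $\pm[E_0,E_1]$ removed.

We first construct a scalar filter. On $\mathcal G$ define

$$\tau(y)=\Big(\frac{1-y^2/E_0^2}{1-y^2/E_1^2}\Big)^{1/2},\quad\operatorname{Re}\tau>0,\qquad u=\frac{\tau-1}{\tau+1}.$$

Then $|u|<1$ on $\mathcal G$, and $|u|\le1/e$ on $[-1,1]$. For $|y|\ge s$ we have $|\tau|\ge s/8$, hence $|1-u^l|\le16l/s=1/16$.

For $|x|\le1$, the polynomial

$$Q(x)=\sum_{j<k}\binom{2k-1}jx^j(1-x)^{2k-1-j}$$

satisfies $|Q|\le(8|1-x|)^k$ and $|1-Q|\le(8|x|)^k$. Thus $\psi=Q(u^l)$ obeys

$$|\psi|\le16^k\ \text{ on }\mathcal G,\qquad|\psi|\le2^{-k}\ \text{ for }|y|\ge s,\qquad|1-\psi|\le e^{-\ell}\ \text{ on }[-1,1].$$

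Next let $\theta=160\sqrt{s/L}\le1$, and

$$f(t)=\Big(\frac{(1-\theta/2)(1-t)}{1-(1-\theta)t}\Big)^k.$$

In the unit disk, $|f|\le\min\{1,(|1-t|/\theta)^k\}$. The identity $E_0-y=\beta r(1-\varphi)^2/\varphi$ gives $|1-\varphi(y)/r|\le5\sqrt{s/L}$ for $|y|\le s$. For such $y$ we have $|f(\varphi(y)/r)|\le32^{-k}$. Consequently

$$\Psi(y)=f(\varphi(y)/r)\,\psi(y)$$

is bounded by $2^{-k}$ on all of $\mathcal G$.

We now split $\Psi$. The function $(\Psi-\Psi(\infty))/\varphi$ is analytic on $\mathcal G$. It is bounded by $40\cdot2^{-k}$, by the maximum principle and the bound $|1/\varphi|\le20$ for $|y|\le2L$. Cauchy's formula, on contours at distance one from the slits, writes it as $\Phi_++\Phi_-$. Here $\Phi_\pm$ is analytic off $\pm[E_0,E_1]$, and $\Phi_-(\infty)=0$. Each term is $O(L2^{-k})$ at distance at least two from its own slit. By subtraction, the same bound holds near that slit. Using the Schwarz lemma for $\Phi_-$, we obtain

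$$\Psi(y)=g_1(\varphi(y))+\varphi(y)\varphi(-y)\,g_2(\varphi(-y)),$$

where $g_1,g_2$ are analytic and $O(L^{-12})$ in the unit disk, and $g_1(0)=f(0)\psi(\infty)$.

Let $\tilde g_i$ be the Taylor polynomial of $g_i$ of degree $\lfloor L^2\rfloor$. Since $r^{L^2}\le e^8$, we have $\|\tilde g_i(rS_1)\|=O(L^{-10})$. On $[-1,1]$ we have $0<\varphi\le1-L^{-1/2}$, so the truncation errors at $\varphi(\pm y)$ are below $e^{-\ell}$. Define

$$\tilde F=f(S_1)-\tilde g_1(rS_1)-4\beta^2r^2\,S_2\,\tilde g_2(rS_1)\,S_2.$$

By von Neumann's inequality, $\|\tilde F\|\le1+CL^{-8}$. By (14) and (15), $X(\lambda)$ is an eigenvector of $\tilde F$, with eigenvalue within $2e^{-\ell}$ of $f(\gamma_+)(1-\psi(y))$. The constant term of $\tilde F$ is $(1-\theta/2)^k(1-\psi(\infty))$, and $k\theta=O(\sqrt{\ell\log L/L})$. Take $F=\tilde F/(1+CL^{-8})$. □

*Proof of Theorem 5.* We count a complex query as two real ones, and let each query return the products with both blocks. Suppose that $N$ such queries suffice.

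*Step 1: the hard problem.* Let $T=\lfloor\ell/(400\sigma)\rfloor$, and put

$$\lambda_j=\frac14+\frac j{2T},\qquad a_j=\lambda_j+\frac{G(\lambda_j)}4,\qquad(1\le j\le T).$$

On $T$ copies of $\mathbb R\oplus\mathcal F$, take

$$A=\bigoplus_j\begin{bmatrix}a_j&e_\emptyset^{\mathsf T}/2\\e_\emptyset/2&A_0\end{bmatrix},\qquad B=\bigoplus_j\begin{bmatrix}0&0\\0&B_0\end{bmatrix}.$$

Let $d$ have entry $T^{-1/2}$ on each scalar site, and vanish on the trees. Then $\|A\|\le L-1$ and $\|B\|\le1$. The problem is definite, because the Schur complements $a_j-G(0)/4$ are at least $3\lambda_j/4$.

The part of $\Omega_z^{-1}d_r$ in the $j$th tree is

$$-\frac{\rho_j(z)}2\begin{bmatrix}X(z)\\Y(z)\end{bmatrix}+\frac{\rho_j(-z)}2\begin{bmatrix}Y(-z)\\X(-z)\end{bmatrix},\qquad\rho_j(z)=\frac{T^{-1/2}}{a_j-z-G(z)/4}.\tag{16}$$

For $|z|\le2$, the modulus of the denominator lies between $\frac34|z-\lambda_j|$ and $\frac54|z-\lambda_j|$.

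To obtain matrices, truncate the trees at a depth exceeding $N$. By Lemma 1, the truncated solutions converge to the exact ones uniformly on $[0,1]+\mathrm i\sigma$. We choose the depth so that the discrepancy is at most $e^{-\ell}$. Finally, add an $N$-dimensional block $\mathcal H_0$ on which $A=I$, $B=0$, and $d=0$.

*Step 2: the explored space.* After an orthogonal change of basis, we may assume that every query lies in the span of $d$, the earlier queries, the earlier answers, and $\mathcal H_0$. This is the resisting oracle of [13]. The change of basis is defined progressively, and any component of a query orthogonal to all vectors seen so far is identified with an unused direction of $\mathcal H_0$.

Let $\mathcal V_t\subset\mathcal F^T$ be the span of the tree components of the first $t$ queries. Then $\mathcal V_t$ is contained in the sum of $\mathcal V_{t-1}$, $A_0\mathcal V_{t-1}$, $B_0\mathcal V_{t-1}$, and the span of the $T$ copies of $e_\emptyset$. It is supported on words shorter than $t$, so the truncation has no effect. The relations

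$$S_iA_0=\alpha S_i-\beta(S_iS_1+\delta_{i1}I),\qquad S_iB_0=-\tfrac12(S_iS_2+\delta_{i2}I),\qquad S_ie_\emptyset=0$$

show by induction that $S_i\mathcal V_t\subset\mathcal V_{t-1}$. Let $F$ act on each tree. It leaves the complexification of $\mathcal V=\mathcal V_N$ invariant, and $F-F_0I$ is nilpotent there. Thus

$$|\det F|_{\mathcal V}|\ge|F_0|^N.\tag{17}$$

*Step 3: the explored space nearly contains $T$ orthogonal vectors.* Let $u\in\mathcal F^T$ be a real unit vector orthogonal to $\mathcal V$, and let $u'$ be its truncation. Adding $e^{-\ell/2}u'u'^{\mathsf T}$ to $A$ gives an admissible problem with the same answers. The two spectra therefore differ by at most $2\delta=4e^{-\ell}/\sigma$ on $[0,1]$.

Let $x_1(z),x_2(z)$ be the two halves of the untruncated solution, and put

$$\Phi(z)=(u^{\mathsf T}x_1(z))^2+(u^{\mathsf T}x_2(z))^2.$$

By the resolvent identity and Lemma 1, the perturbation changes $\chi$ by $-e^{-\ell/2}\Phi+O(\mathcal Pe^{-\ell})$. Hence

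$$\Delta(\omega)=\Phi(\omega+\mathrm i\sigma)-\Phi(\omega-\mathrm i\sigma)$$

is bounded by $\mathcal Pe^{-\ell/2}$ on $[0,1]$.

By (16), $\Delta$ is meromorphic in the upper half disk with diameter $[0,1]$, and is bounded by $C$ on the semicircle. Its poles there are at most double and lie at the points $\lambda_j+\mathrm i\sigma$. Let $X_j$ denote $X(\lambda_j)$ placed in the $j$th tree. The coefficient $c_j$ of the double pole satisfies $c_j\ge(u^{\mathsf T}X_j)^2/(7T)$.

Multiply $\Delta$ by

$$\prod_j\Big(\frac{\omega-\lambda_j-\mathrm i\sigma}{\omega-\lambda_j+\mathrm i\sigma}\Big)^2.$$

The diameter has harmonic measure at least $1/2$ at $\lambda_j+\mathrm i\sigma$, since it subtends an angle of at least $3\pi/4$ there. The two-constants theorem gives

$$\frac{c_j}{4\sigma^2}\prod_{i\ne j}\Big(1+\frac{4\sigma^2}{(\lambda_i-\lambda_j)^2}\Big)^{-1}\le\mathcal Pe^{-\ell/4}.$$

By the product formula for $\sinh$, the product on the left is at least $e^{-8\pi\sigma T}\ge e^{-\ell/15}$. Thus $|u^{\mathsf T}X_j|\le\mathcal Pe^{-\ell/12}$. As $u$ was arbitrary and $\|X_j\|\ge G(\lambda_j)\ge1/L$,

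$$\operatorname{dist}\big(X_j/\|X_j\|,\ \mathcal V\big)\le\mathcal Pe^{-\ell/12}.$$

*Step 4: the determinant.* The vectors $X_j$ lie in different trees, and $T\le\mathcal P$. By Step 3 and Lemma 7, their projections onto $\mathcal V$ span a $T$-dimensional space on which $F$ has norm at most $\mathcal Pe^{-\ell/12}\le e^{-\ell/13}$. So $T$ singular values of $F|_{\mathcal V}$ are at most $e^{-\ell/13}$, and the others are at most one. Together with (17), this yields

$$CN\sqrt{\ell\log L/L}\ge T\ell/13.$$

Since $T\asymp\ell/\sigma$, the theorem follows. □

## 6 Concluding remarks

The linear dependence on the energy cutoff in Lanczos calculations for full BSE is caused by the Krylov subspace. When the coupling block stays bounded, a structure preserving algorithm recovers the square root dependence of TDA, and the number of products with $B$ does not depend on the cutoff. In the regime of Theorem 5, the worst case price of going beyond TDA is a factor between $\sqrt{\ell/\log(L/W)}$ and $\sqrt\ell$, up to constants.

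The lower bounds concern large matrices accessed only through products. They do not exclude gains from additional information, such as a diagonal preconditioner. Such information can be used in Theorem 1, which holds for any $P$ satisfying (7). The constants have not been optimized, and we have neither analyzed rounding errors nor performed numerical experiments. It remains open whether Theorem 5 holds for randomized algorithms, and what the exact logarithmic factor is on wide windows.
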